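# Sharp limits of the nodal-set rule for critical nodes in continuum models of spatial networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuum model of a large spatial network, algebraic connectivity is the second Neumann eigenvalue of a domain. A critical node is a point where an infinitesimal spherical hole lowers this eigenvalue fastest. Krishnan and Martínez placed such nodes on the nodal set of the second eigenfunction $\psi$, assuming that its level sets are locally flat. We determine how much of this conclusion survives without flatness, for smooth bounded domains with a simple second eigenvalue.

On a convex domain of any dimension $N\ge2$, every critical node $x^*$ satisfies $|\psi(x^*)|\le \frac{2}{\pi e}\|\psi\|_\infty$, and no smaller constant works in all dimensions. On the same domains, the best nodal point achieves at least an explicit fraction of the optimal loss. This fraction is sharp for each $N$. It is about $0.87$ in the plane and $0.73$ in space, and it decays exponentially in $N^{1/3}$. Both guarantees are lost under arbitrarily $C^1$-small perturbations of suitable convex planar domains.

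The proofs rest on an exact reduction: on a convex domain, the largest gradient on each level set is that of a one-dimensional weighted eigenfunction.

## 1. Introduction

Protecting a network requires knowing where a failure would do the most harm. When harm is measured by algebraic connectivity, the Fiedler vector suggests an inexpensive answer. Its sign splits the network in two, so one looks for the critical nodes near its zeros. We call this the *nodal-set rule*.

Krishnan and Martínez [1] derive the rule in a continuum model. The network becomes a domain, the Fiedler vector becomes the second Neumann eigenfunction $\psi$, and a failure becomes a small hole. Their Theorem 2 identifies locally optimal holes with zeros of $\psi$ wherever the level sets of $\psi$ are locally flat. Since flatness is exceptional, two questions remain. How large can $|\psi|$ be at a critical node? How much is lost by searching only the nodal set?

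*Literature review.* Criticality measures based on the Fiedler vector of a finite graph are proposed in [2, 3]. The first-order effect of a small Neumann hole was computed by Ozawa [4] in the plane, with a Dirichlet outer boundary. Felli, Liverani and Ognibene [5] treat the pure Neumann problem in all dimensions. These expansions give the loss at a prescribed point. We know of no earlier sharp bound, valid on all convex domains, on the level at which the loss is greatest.

Our maximum principle computation is due to Kröger [6]; see also Bakry and Qian [7]. They bound $|\nabla\psi|$ by the derivative of a one-dimensional model. Espinar, González-Ibáñez and Marín [8] prove such comparisons for semilinear Dirichlet problems, with the model selected by the boundary gradient. The inequality in our Theorem 2 rests on a Neumann comparison of this kind. Theorem 1 needs more, because an upper barrier does not say where a maximum is attained. We therefore study the extremal gradient profile itself through a differential inequality, as is done for isoperimetric profiles [9].

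Weighted intervals enter Neumann problems on convex sets in the work of Payne and Weinberger [10]. High-dimensional convex sets are used to simulate log-concave weights in [11].

*Statement of Contributions.* We work in the small-hole limit of [1], on smooth domains with a simple second eigenvalue. For convex domains, we prove that all critical nodes lie in the band $|\psi|\le\frac2{\pi e}\|\psi\|_\infty$, and that this is the best dimension-free band. We then find, in each dimension, the exact worst-case efficiency of the nodal-set rule on convex domains. In high dimensions we construct convex domains where sorting points by $|\psi|$ puts almost the whole domain ahead of the critical nodes. Finally, we show that neither guarantee has an analogue for simply connected planar domains. The results on convex domains follow from an exact one-dimensional reduction and its converse.

*Organization.* Sections 2 and 3 fix notation and list the known results that we use. Section 4 formulates the problem and Section 5 states the results. Section 6 evaluates the constants in low dimensions, and Section 7 concludes. The proofs are in the Appendix.

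## 2. Notation

Throughout, $N\ge2$. A *smooth domain* is a bounded connected open set $\Omega\subset\mathbb R^N$ with $C^\infty$ boundary. Its measure is $|\Omega|$, its outward normal is $\mathbf n$, and $\langle F\rangle_\Omega$ is the mean of $F$ over $\Omega$. The open ball of radius $r$ about $x$ is $B_r(x)$.

We write $\mu=\mu_2(\Omega)$ for the first positive Neumann eigenvalue of $-\Delta$, and $\psi\in C^\infty(\overline\Omega)$ for an associated eigenfunction. Its nodal set is $Z=\{x\in\overline\Omega:\psi(x)=0\}$. The Hessian is denoted by $\nabla^2$, and $t_+=\max(t,0)$.

## 3. Preliminaries

Let $G_\tau$ be the Neumann heat kernel of a smooth convex domain of diameter at most $d$. The Li–Yau estimate [12, Section 3] gives
$$G_\tau(x,x')\le C_N\,|\Omega\cap B_{\sqrt\tau}(x)|^{-1/2}\,|\Omega\cap B_{\sqrt\tau}(x')|^{-1/2}.$$
For $\tau\le d^2$, convexity gives $|\Omega\cap B_{\sqrt\tau}(x)|\ge(\sqrt\tau/d)^N|\Omega|$. Hence
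$$G_\tau\le C(N,d,\tau)/|\Omega|. \tag{1}$$

We also use standard facts on Bessel functions [13, Chapter 9]. Put $\nu=N/2-1$ and $V(r)=\Gamma(\nu+1)(2/r)^\nu J_\nu(r)$. Let $j=j_1<j_2<\cdots$ be the positive zeros of $V$. Then $V(0)=1$, $V'(0)=0$, and
$$V''+\frac{N-1}{r}V'+V=0,\qquad \zeta:=-\frac{V'}{V}=\frac{J_{\nu+1}}{J_\nu}=\frac\nu r-\frac{J_\nu'}{J_\nu}=\sum_{i\ge1}\frac{2r}{j_i^2-r^2}. \tag{2}$$
On $(0,j)$ we have $\zeta'>0$, and $\zeta(r)/r$ increases from $1/N$ to $\infty$. Also $|J_{\nu+1}|\le1$.

Let $-\alpha\approx-2.338$ and $-\alpha'\approx-1.019$ be the largest zeros of the Airy function $\mathrm{Ai}$ and of $\mathrm{Ai}'$. Both functions are positive on $(-\alpha,-\alpha')$. Let $j'$ be the first positive zero of $J_\nu'$. As $\nu\to\infty$,
$$j-\nu\sim\alpha(\nu/2)^{1/3},\qquad j'-\nu\sim\alpha'(\nu/2)^{1/3},\qquad J_{\nu+1}(j)\asymp\nu^{-2/3}. \tag{3}$$
For fixed $\xi\in(\alpha',\alpha)$ and $r=\nu+\xi(\nu/2)^{1/3}$,
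$$J_\nu(r)\sim(2/\nu)^{1/3}\mathrm{Ai}(-\xi),\qquad J_\nu'(r)\sim-(2/\nu)^{2/3}\mathrm{Ai}'(-\xi). \tag{4}$$

## 4. Problem Formulation

**Assumption 1** *(Admissible domains).* The domain $\Omega$ is smooth and $\mu_2(\Omega)$ is simple. We call such domains *admissible*.

Suppose that $\|\psi\|_{L^2}=1$ and fix $x\in\Omega$. By [5, Theorems 2.11 and 2.12], as $r\to0$,
$$\mu_2\big(\Omega\setminus\overline{B_r(x)}\big)=\mu-|B_r(x)|\Big(\frac{N}{N-1}|\nabla\psi(x)|^2-\mu\psi(x)^2\Big)+o(r^N). \tag{5}$$
The objective in [1, Theorem 2] has coefficient $1$ in place of $N/(N-1)$. To cover both, we fix any $\kappa\in[1,\frac N{N-1}]$ and define the *loss*
$$P=\kappa|\nabla\psi|^2-\mu\psi^2. \tag{6}$$
A *critical node* is a global maximizer of $P$ on $\overline\Omega$. The *efficiency* of the nodal-set rule is
$$\eta(\Omega)=\frac{\max_Z P}{\max_{\overline\Omega}P}\in(0,1]. \tag{7}$$
Positivity follows from Hopf's lemma. The definition credits the rule with the best nodal point, so an upper bound on $\eta$ applies to every method that returns a point of $Z$.

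Our aim is to find the worst cases of $\eta$ and of $|\psi(x^*)|/\|\psi\|_\infty$, where $x^*$ is a critical node. Both quantities are invariant under dilation of $\Omega$ and multiplication of $\psi$ by a nonzero constant.

**Remark 1** *(Order of limits).* As in [1], the radius tends to zero before the position is optimized. If the center must be chosen from a finite set $X\subset\Omega$, then by (5) the best center for small $r$ maximizes $P$ on $X$, with $\kappa=N/(N-1)$. As $X$ becomes dense, these centers accumulate at critical nodes. We make no claim about finite graphs, or about holes within distance $O(r)$ of $\partial\Omega$.

## 5. Sharp guarantees for the nodal-set rule

We first reduce both questions to one dimension. We then solve the reduced problems and examine the role of convexity.

### 5.1. Exact reduction to one dimension

An *$N$-needle* consists of a bounded interval $[a,b]$ with $a<0<b$, a positive concave function $w$ on $(a,b)$, and a function $v\in C^1[a,b]$. We require $v'$ to be positive and locally Lipschitz on $(a,b)$ and, with $h=w^{N-1}$,
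$$(hv')'+hv=0,\qquad v(0)=0,\qquad v'(a)=v'(b)=0. \tag{8}$$
Let $\sigma$ be the probability measure proportional to $h\,ds$, and let $P_v=\kappa v'^2-v^2$.

Set $K=-(N-1)w'/w$, using right derivatives. Then $K$ is nondecreasing, and $v''=Kv'-v$ almost everywhere. If $K(s_0)>0$, then
$$0<\frac1{K(s)}\le\frac1{K(s_0)}-\frac{s-s_0}{N-1}\qquad(s_0\le s<b). \tag{9}$$
Indeed, $w(s)\le w(s_0)+w'(s_0)(s-s_0)$ and $-w'(s)\ge-w'(s_0)>0$.

**Proposition 1** *(Every convex domain has a needle).* Let $\Omega\subset\mathbb R^N$ be smooth and convex, dilated so that $\mu=1$. There is an $N$-needle with $v(a)=\min\psi$, $v(b)=\max\psi$, and
$$v'(s)=\max\{|\nabla\psi(x)|:x\in\overline\Omega,\ \psi(x)=v(s)\}\qquad(a\le s\le b). \tag{10}$$
In particular, $P_v(s)$ is the maximum of $P$ on the level set $\{\psi=v(s)\}$.

No thinness is assumed in Proposition 1. The converse uses thin domains, with coordinates $x=(s,y)\in\mathbb R\times\mathbb R^{N-1}$.

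**Proposition 2** *(Every needle is a limit of convex domains).* Given an $N$-needle, there are admissible convex domains $\Omega_k\subset(a,b)\times\mathbb R^{N-1}$, with second eigenfunctions $\psi_k$ and losses $P_k$, such that:

1. $\max_{\overline\Omega_k}|\psi_k-v(s)|\to0$, and the law of $s$ under the uniform measure on $\Omega_k$ tends to $\sigma$ in total variation;
2. $\max P_k\to\max P_v$, and the $s$-coordinates of critical nodes accumulate only at maximizers of $P_v$;
3. $\limsup_k\eta(\Omega_k)\le P_v(0)/\max P_v$.

### 5.2. Location of the critical nodes

**Theorem 1** *(The optimal dimension-free band).* Every critical node $x^*$ of an admissible convex domain satisfies
$$\frac2{\pi e}\min\psi\ \le\ \psi(x^*)\ \le\ \frac2{\pi e}\max\psi. \tag{11}$$
Conversely, let $\theta<2/(\pi e)$. For all sufficiently large $N$ and all $\kappa\in[1,\frac N{N-1}]$, some admissible convex domain in $\mathbb R^N$ has $|\psi(x^*)|>\theta\|\psi\|_\infty$ at every critical node.

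**Remark 2** *(Implication of Theorem 1).* On convex domains, flatness can be dropped at the price of widening the nodal set to a band of relative height $2/(\pi e)\approx0.234$. Discarding the points outside this band never discards a critical node. The nearly extremal domains are thin truncated cones whose cross-sectional volume is almost exponential along the axis.

### 5.3. Efficiency of the rule

Let $P_V=\kappa V'^2-V^2$. By (2), on $(0,j)$,
$$P_V'=-2VV'\big(\kappa+1-\kappa(N-1)\zeta(r)/r\big).$$
Hence $P_V$ has a unique maximizer $r_*$ on $[0,j]$. It is the solution in $(0,j)$ of
$$\frac{\zeta(r_*)}{r_*}=\frac{\kappa+1}{\kappa(N-1)}. \tag{12}$$
Define
$$\rho=\rho(N,\kappa)=\frac{P_V(j)}{P_V(r_*)}\in(0,1). \tag{13}$$

**Theorem 2** *(Worst-case efficiency).* For each $N$ and $\kappa$, the infimum of $\eta(\Omega)$ over admissible convex domains in $\mathbb R^N$ equals $\rho(N,\kappa)$. It is approached by thin smoothed cones.

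**Theorem 3** *(Deterioration with the dimension).* Let $\gamma=2^{1/3}(\alpha-\alpha')\approx1.66$. As $N\to\infty$, uniformly in $\kappa\in[1,\frac N{N-1}]$,
$$\rho(N,\kappa)=e^{-(\gamma+o(1))N^{1/3}}.$$
Moreover, there are admissible convex domains $\Omega\subset\mathbb R^N$ in which every critical node satisfies
$$\big|\{x\in\Omega:|\psi(x)|\ge|\psi(x^*)|\}\big|\le e^{-(\gamma+o(1))N^{1/3}}\,|\Omega|.$$

**Remark 3** *(Implication for ranking).* It is suggested in [1] that critical nodes be sought among the Fiedler entries of smallest magnitude. In the domains of Theorem 3, a search in increasing order of $|\psi|$ inspects all but a vanishing fraction of the volume before it meets a critical node. This is consistent with Theorem 1, since $|\psi|$ is comparable to its maximum only on a small part of these domains.

### 5.4. The role of convexity

**Theorem 4** *(No guarantee without convexity).* Let $\Omega\subset\mathbb R^2$ be admissible and convex. Let $x_0\in\partial\Omega$ satisfy $\psi(x_0)\ne0$ and $\nabla\psi(x_0)\neq0$. There are admissible simply connected domains $\Omega_k$ whose boundary curves and unit tangents converge uniformly to those of $\Omega$, and whose critical nodes $x_k^*$ satisfy
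$$x_k^*\to x_0,\qquad \frac{|\psi_k(x_k^*)|}{\|\psi_k\|_\infty}\to\frac{|\psi(x_0)|}{\|\psi\|_\infty},\qquad \eta(\Omega_k)\to0.$$
In particular, for each $\delta\in(0,1)$, some admissible simply connected planar domain has $\eta<\delta$ and $|\psi(x^*)|>(1-\delta)\|\psi\|_\infty$ at every critical node.

## 6. Numerical examples

We evaluate (12) and (13) for $\kappa=N/(N-1)$. These rounded values are not used in any proof.

| $N$ | Equation (12) | $r_*$ | $\rho$ | $V(r_*)$ |
|---|---|---|---|---|
| 2 | $J_1(r)/J_0(r)=3r/2$ | 2.07 | 0.87 | 0.18 |
| 3 | $1/r-\cot r=5r/6$ | 2.64 | 0.73 | 0.18 |

The last column is the limit of $|\psi(x^*)|/\|\psi\|_\infty$ on thin cones. Thus, even in dimensions two and three, the constant in (11) cannot be reduced below $0.18$.

## 7. Conclusions

In the small-hole limit on convex domains, the nodal-set rule has two sharp guarantees that do not require flatness. The band containing the critical nodes is independent of the dimension, whereas the worst-case efficiency of the nodal set tends to zero as the dimension grows. Neither guarantee extends to simply connected planar domains. We have not determined the best band in each fixed dimension. Holes of fixed radius and finite networks also remain to be treated.

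## 8. Appendix

### Proof of Proposition 1

Put $m=\min\psi<0<M=\max\psi$, and
$$g(t)=\max\{|\nabla\psi(x)|:x\in\overline\Omega,\ \psi(x)=t\}.$$
By compactness, $g$ is bounded and upper semicontinuous. The Neumann condition gives $g(m)=g(M)=0$.

*Step 1: $g$ is locally bounded away from zero on $(m,M)$.* Let $0\le t<M$. There is a ball compactly contained in $\Omega$ on which $\psi>t$ and whose boundary meets $\{\psi=t\}$. In this ball $\Delta\psi\le0$, so Hopf's lemma gives $\nabla\psi\ne0$ at the contact point. Near that point, $\psi$ takes every value close to $t$, with gradient bounded away from zero. For $t<0$, use $-\psi$.

*Step 2: an inequality for test functions.* Let $\phi$ be $C^2$ near $t_0\in(m,M)$, with $\phi\ge g$ and $\phi(t_0)=g(t_0)$. We claim that, at $t=t_0$,
$$\Big(\phi'+\frac t\phi\Big)'\ge\frac1{(N-1)\phi}\Big(\phi'+\frac t\phi\Big)^2. \tag{14}$$
The function $Q=\frac12|\nabla\psi|^2-\frac12\phi(\psi)^2$ has a local maximum on $\overline\Omega$ at a point $x$ realizing $g(t_0)$. We first check that $\nabla Q(x)=0$ and $\Delta Q(x)\le0$. This is clear if $x\in\Omega$.

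On $\partial\Omega$, differentiating $\nabla\psi\cdot\mathbf n=0$ along the tangent vector $\nabla\psi$ gives
$$\partial_{\mathbf n}|\nabla\psi|^2=-2\,\mathrm{II}(\nabla\psi,\nabla\psi)\le0, \tag{15}$$
where $\mathrm{II}\ge0$ is the second fundamental form. If $x\in\partial\Omega$, we therefore have $\partial_{\mathbf n}Q(x)\le0$, and maximality forces $\nabla Q(x)=0$. The form $\nabla^2Q(x)$ is then nonpositive on inward directions, and hence on all directions.

Put $p=\phi\phi'$. The equation $\nabla Q(x)=0$ says that $\nabla\psi(x)\ne0$ is an eigenvector of $\nabla^2\psi(x)$ with eigenvalue $p$. The remaining eigenvalues sum to $-(p+t_0)$. By Bochner's identity and the Cauchy–Schwarz inequality,
$$0\ge\Delta Q=|\nabla^2\psi|^2-(1+p')\phi^2+pt_0\ge p(p+t_0)+\frac{(p+t_0)^2}{N-1}-(1+p')\phi^2.$$
Dividing by $\phi^3$ gives (14).

*Step 3: regularity.* Let $I\subset(m,M)$ be a compact interval. Inequality (14) bounds $\phi''(t_0)$ below by a quadratic polynomial in $\phi'(t_0)$. For $t_0\in I$, Step 1 and the boundedness of $g$ show that its coefficients are bounded and its leading coefficient has a positive lower bound. Thus $\phi''(t_0)>-C_I$ for every such test function.

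It follows that $g+C_It^2/2$ is convex on $I$. Otherwise, after subtraction of an affine function, it would attain its maximum over some subinterval at an interior point. That would give a test function with $\phi''=-C_I$.

Hence $g$ is locally Lipschitz, and $g''$ is locally a measure with nonnegative singular part. At almost every $t_0$, the function $g$ has a second-order Taylor expansion, with second derivative equal to the density of $g''$. Apply (14) to the Taylor polynomial plus $\delta(t-t_0)^2$, and let $\delta\downarrow0$. For $H=g'+t/g$, we obtain
$$H'\ge \frac{H^2}{(N-1)g}\quad\text{as measures on }(m,M).$$

*Step 4: the needle.* Let $v:(a,b)\to(m,M)$ be the inverse of $t\mapsto\int_0^t d\tau/g(\tau)$, and put $K=H\circ v$. Then
$$v'=g(v),\qquad v''=Kv'-v,\qquad K'\ge K^2/(N-1).$$
The function $w(s)=\exp\big(-\frac1{N-1}\int_0^sK\big)$ satisfies
$$w''=\frac w{N-1}\Big(\frac{K^2}{N-1}-K'\Big)\le0.$$
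So $w$ is concave, and $(hv')'=-hv$ with $h=w^{N-1}$.

If $b=\infty$, the positive concave function $w$ would be nondecreasing. Then $(hv')'\le-c<0$ for large $s$, contradicting $v'>0$. Thus $b<\infty$, and similarly $a>-\infty$. Upper semicontinuity of $g$ at $m$ and $M$ gives $v'\to0$ at both ends. This proves (8) and (10). ∎

### Proof of Proposition 2

The set $\mathcal C=\{(s,y):a<s<b,\ |y|<w(s)\}$ is bounded and convex. Exhaust it by smooth convex domains $\mathcal C_k$, and put
$$\Omega_k=\{(s,y/k):(s,y)\in\mathcal C_k\}.$$
These domains have bounded diameters, and the law of $s$ tends to $\sigma$ in total variation. Write $\lambda_k=\mu_2(\Omega_k)$.

By (8), $\int v\,d\sigma=0$ and $\int v'^2d\sigma=\int v^2d\sigma$. Testing with $v(s)$ minus its mean gives $\limsup\lambda_k\le1$. Let $\psi_k$ be any second eigenfunction with $\langle\psi_k^2\rangle_{\Omega_k}=\int v^2d\sigma$.

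*Step 1: compactness.* The function $F_k=|\nabla\psi_k|^2$ satisfies $\Delta F_k\ge-2\lambda_kF_k$. By (15), it also satisfies $\partial_{\mathbf n}F_k\le0$. The parabolic maximum principle gives
$$F_k(x)\le e^{2\lambda_k\tau}\int_{\Omega_k}G_\tau(x,x')F_k(x')\,dx'. \tag{16}$$
By (1), the $F_k$ are uniformly bounded. So are the $\psi_k$, since each vanishes somewhere.

The functions $u_k(s,y)=\psi_k(s,y/k)$ on $\mathcal C_k$ are therefore uniformly Lipschitz, with $|\nabla_yu_k|=O(1/k)$. Extend them to $\overline{\mathcal C}$ with the same Lipschitz bound. Every subsequence has a further subsequence along which $\lambda_k\to\lambda\le1$, $u_k\to u$ uniformly, and $\nabla u_k\to\nabla u$ weakly in $L^2$. The limit is a Lipschitz function of $s$ alone, and
$$\int u\,d\sigma=0,\qquad\int u^2d\sigma=\int v^2d\sigma,\qquad\int u'^2d\sigma\le\lambda\int u^2d\sigma. \tag{17}$$

*Step 2: identification of the limit.* For $\phi=u-u(0)$, equation (8) gives Picone's identity
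$$h(\phi'^2-\phi^2)=hv^2\big((\phi/v)'\big)^2+\big(hv'\phi^2/v\big)'.$$
Integrate over $(a,0)$ and $(0,b)$. The boundary terms vanish, so
$$\int u'^2d\sigma=\int u^2d\sigma+u(0)^2+\int v^2\big((\phi/v)'\big)^2d\sigma.$$
Together with (17), this shows that $\lambda=1$, that $u(0)=0$, and that $u/v$ is constant on each side of $0$. The two constants agree because $u$ and $v$ have mean zero. Thus $u=\pm v$.

Two orthogonal sequences of eigenfunctions cannot both have such limits. Hence $\lambda_k$ is simple for large $k$. After discarding finitely many terms and choosing signs, we obtain assertion 1 and $\lambda_k\to1$.

*Step 3: gradients.* By weak convergence,
$$\big\langle|\nabla\psi_k-(v'(s),0)|^2\big\rangle_{\Omega_k}=\lambda_k\int v^2d\sigma-2\langle v'\partial_s\psi_k\rangle_{\Omega_k}+\langle v'^2\rangle_{\Omega_k}\to0.$$
Hence $\varepsilon_k:=\langle|F_k-v'^2|\rangle_{\Omega_k}\to0$.

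By convexity, $(x'-x)\cdot\mathbf n(x')\ge0$ for $x'\in\partial\Omega_k$. Differentiating in $\tau$ and applying Green's formula therefore gives
$$\int_{\Omega_k} G_\tau(x,x')|x'-x|^2dx'\le2N\tau.$$
Given $\delta>0$, choose $C_\delta$ such that $v'(s')^2\le v'(s)^2+\delta+C_\delta|s'-s|^2$ for all $s,s'\in[a,b]$. Then (1) and (16) yield
$$F_k(s,y)\le e^{2\lambda_k\tau}\big(v'(s)^2+\delta+2NC_\delta\tau+C(N,d,\tau)\varepsilon_k\big).$$
Let $k\to\infty$, then $\tau\to0$, and then $\delta\to0$. We find that $P_k\le P_v(s)+o(1)$ uniformly on $\overline\Omega_k$.

We also have $\langle|P_k-P_v|\rangle_{\Omega_k}\to0$, and $\sigma$ gives positive mass to every subinterval. These facts prove assertion 2. By assertion 1, $s\to0$ uniformly on the nodal sets of $\psi_k$, which gives assertion 3. ∎

### Proof of Theorem 1

Dilate so that $\mu=1$. By changing the sign and size of $\psi$, it suffices to assume $\psi(x^*)=1$ and prove that $M=\max\psi\ge\pi e/2$.

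*Step 1: the first-order condition.* Take the needle of Proposition 1, and define $s^*$ by $v(s^*)=1$. Then $s^*$ maximizes $P_v$. We have $s^*<b$, since $P_v(b)<0<P_v(0)$.

The one-sided derivatives of $P_v$ at $s^*$ are
$$2v'(s^*)\big(\kappa K(s^*\pm)v'(s^*)-(\kappa+1)\big).$$
The left derivative is nonnegative and the right derivative is nonpositive. Since $K$ is nondecreasing, both vanish. Put $\varepsilon=\kappa-1\in[0,\frac1{N-1}]$ and $L=\kappa K(s^*)$. Then $L>0$ and $v'(s^*)=(2+\varepsilon)/L$.

*Step 2: removal of the dimension.* For $s^*\le s\le b$, define
$$E=\varepsilon\big(1-L(s-s^*)\big)_+,\qquad D=1+\frac\varepsilon2\big(1-L(s-s^*)\big)_+^2.$$
Then $D'=-LE$, $0\le E\le1$ and $0\le D-1\le E/2$. By (9),
$$\frac L{K(s)}\le1+\varepsilon-\frac{L(s-s^*)}{N-1}\le1+E.$$
Define $q$ on $[1,M]$ by $q(v(s))=v'(s)/D(s)$. This function is continuous, with $q(1)=2/L$ and $q(M)=0$. It is positive and locally Lipschitz on $[1,M)$. From $v''=Kv'-v$ we get, almost everywhere,
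$$q'(t)+\frac t{q(t)}=\frac KD+\frac{LE}{D^2}+\Big(1-\frac1{D^2}\Big)\frac t{q(t)}.$$
Where $q\le2t/L$, the right side is at least
$$\frac L{D^2}\Big(\frac D{1+E}+E+\frac{D^2-1}2\Big)=L+\frac L{D^2}\Big(\frac{E(1+E-D)}{1+E}-\frac{(D-1)^2}2\Big).$$
The last bracket is at least $E^2/4-E^2/8\ge0$. Therefore
$$q'\ge L-t/q\quad\text{almost everywhere on }\{q\le2t/L\}. \tag{18}$$

*Step 3: comparison.* There is no positive $q_0\in C^1[1,M]$ with
$$q_0(1)=2/L,\qquad q_0\le2t/L,\qquad q_0'\le L-t/q_0. \tag{19}$$
Indeed, on $\{q<q_0\}$, inequality (18) would give $(q_0-q)'\le\frac t{qq_0}(q_0-q)$. Gronwall's inequality for $(q_0-q)_+$ would then give $q\ge q_0$ on $[1,M)$, contradicting $q(M)=0$.

If $L\ge2$, then $q_0=2t/L$ satisfies (19). Hence $L=2\sin\beta$ for some $\beta\in(0,\pi/2)$. Put $T=\tan\beta$ and
$$u(s)=e^{s\sin\beta}\sin\varphi,\qquad\varphi=s\cos\beta. \tag{20}$$
Then $u''=Lu'-u$. As $\varphi$ runs from $\beta$ to $\beta+\pi/2$, the ratio $u'/u=\sin\beta+\cos\beta\cot\varphi$ decreases from $2/L$ to $0$. Over the same range, $u$ increases by the factor $M_0=e^{\pi T/2}/T$.

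Rescale $u$ to equal $1$ at $\varphi=\beta$, and define $q_0$ on $[1,M_0)$ by $q_0(u)=u'$. This function would satisfy (19) if $M<M_0$. Consequently
$$M\ge\frac{e^{\pi T/2}}T\ge\frac{\pi e}2,$$
where the last step uses $e^x\ge ex$. This proves (11).

*Step 4: sharpness.* Now take $\tan\beta=2/\pi$, $L=2\sin\beta$, and $u$ as in (20). We have
$$u'=e^{s\sin\beta}\cos(\varphi-\beta),\qquad (u'^2-u^2)'=-4u'e^{s\sin\beta}\cos\beta\,\sin(\varphi-\beta).$$
Thus $u'$ is positive between its simple zeros at $\varphi=\beta\pm\pi/2$. On that interval, $u'^2-u^2$ has its only maximum at $\varphi=\beta$, and $|u|$ is largest at the right end. The ratio of the values of $u$ at these two points is $Te^{-\pi T/2}=2/(\pi e)$.

Let $w_N=1-Ls/(N-1)$. Let $v_N$ solve $v_N''=(L/w_N)v_N'-v_N$, with the same initial data as $u$ at $0$. As $N\to\infty$, we have $v_N\to u$ in $C^2$ on bounded intervals. For large $N$, restricting $(w_N,v_N)$ to the interval between the zeros of $v_N'$ on either side of $0$ therefore gives an $N$-needle.

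Since $\kappa-1\le1/(N-1)$, the maximizers of $P_{v_N}$ tend to the point $\varphi=\beta$, uniformly in $\kappa$. At these maximizers, $v_N/\|v_N\|_\infty\to2/(\pi e)$. For each large $N$, assertions 1 and 2 of Proposition 2 now give the required domain. ∎

### Proof of Theorem 2

Dilate so that $\mu=1$, and take the needle of Proposition 1. For $0<s<b$, define $r(s)\in(0,j)$ by $\zeta(r(s))=v'(s)/v(s)$, and put $A=v/V(r)$. The functions $r$ and $A$ are locally Lipschitz, and
$$v=AV(r),\qquad v'=-AV'(r). \tag{21}$$

*Step 1: $K\le(N-1)/r$.* Suppose that this fails at $s_0$. Then $\ell=(N-1)/K(s_0)$ lies in $(0,r(s_0))$. By (9), $b\le s_0+\ell$ and
$$K(s)\ge\overline K(s):=\frac{N-1}{s_0+\ell-s}\qquad(s_0\le s<b).$$
On this interval, $U(s)=V(s_0+\ell-s)$ is positive and increasing, and solves $U''=\overline KU'-U$. Hence $W=h(v'U-vU')$ satisfies
$$W'=hv(K-\overline K)U'\ge0.$$
Since $v'(b)=0$, we have $W(b-)\le0$, and so $W(s_0)\le0$. This says that $\zeta(r(s_0))\le\zeta(\ell)$, a contradiction.

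*Step 2: the lower bound.* Differentiating (21) and using the equations for $v$ and $V$ gives
$$A'V+AV'(1+r')=0,\qquad A'V'+AV''(1+r')=\Big(K-\frac{N-1}r\Big)AV'.$$
Eliminating $1+r'$, we find
$$A'\,(V'^2-VV'')=\Big(K-\frac{N-1}r\Big)AV'^2\le0.$$
Since $V'^2-VV''=V^2\zeta'>0$, the function $A$ is nonincreasing. As $s\downarrow0$, we have $r\to j$ and $A\to A_0=v'(0)/|V'(j)|$. Therefore
$$P_v(s)=A^2P_V(r)\le A_0^2P_V(r_*)=P_v(0)/\rho\qquad(0<s<b).$$
The same argument applied to $-\psi$ covers the negative levels. Since $P_v(0)=\max_ZP$, we conclude that $\eta(\Omega)\ge\rho$.

*Step 3: sharpness.* Let $R>j$ be the first positive zero of $V'$. The data
$$[a,b]=[j-R,\,j],\qquad w(s)=j-s,\qquad v(s)=V(j-s) \tag{22}$$
define an $N$-needle. By (2), $V^2+V'^2$ is nonincreasing. Thus $|V|$ and $|V'|$ are at most $|V'(j)|$ on $[j,R]$, and $P_V\le P_V(j)$ there.

It follows that $P_v$ has the unique maximizer $j-r_*$, and that $P_v(0)/\max P_v=\rho$. Assertion 3 of Proposition 2 completes the proof. ∎

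### Proof of Theorem 3

Up to a positive factor depending only on $\nu$, the function $P_V(r)$ equals
$$r^{-2\nu}\big(\kappa J_{\nu+1}^2-J_\nu^2\big)=r^{-2\nu}J_\nu^2\,(\kappa\zeta^2-1).$$
For $r\le j'$ we have $\zeta(r)\le\zeta(j')=\nu/j'$. By (3) and $\kappa=1+O(1/\nu)$, this gives $\kappa\zeta^2<1$ when $N$ is large. Hence $r_*>j'$. Using $|J_{\nu+1}|\le1$ and (3), we obtain
$$\frac1\rho\le C\nu^{4/3}\Big(\frac j{r_*}\Big)^{2\nu}\le C\nu^{4/3}\Big(\frac j{j'}\Big)^{2\nu}=e^{(\gamma+o(1))N^{1/3}}. \tag{23}$$

For the reverse bound, fix $\xi\in(\alpha',\alpha)$ and put $r=\nu+\xi(\nu/2)^{1/3}$. By (2) and (4), $J_\nu(r)\asymp\nu^{-1/3}$ and $\zeta(r)-1\asymp\nu^{-1/3}$. Thus
$$\frac1\rho\ge\frac{P_V(r)}{P_V(j)}\ge c_\xi\,\nu^{1/3}\Big(\frac jr\Big)^{2\nu}=e^{(2^{1/3}(\alpha-\xi)+o(1))N^{1/3}}.$$
Letting $\xi\downarrow\alpha'$ proves the first assertion.

For the second, use the needle (22). By (12) and (3), $\zeta(r_*)$ stays bounded. Since $\rho\to0$, for large $N$ we have
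$$V(r_*)^2\ge\frac{P_V(r_*)}{\kappa\zeta(r_*)^2}=\frac{V'(j)^2}{\rho\,\zeta(r_*)^2}>V'(j)^2\ge\max_{[j,R]}V^2.$$
Therefore $\{r\in[0,R]:|V(r)|\ge V(r_*)\}=[0,r_*]$. By (23), the corresponding subset of the needle has $\sigma$-measure
$$(r_*/R)^N\le(r_*/j)^{2\nu}\le C\nu^{4/3}\rho.$$
Take the domains $\Omega_k$ of Proposition 2, with any choice of critical nodes $x_k^*$. By assertions 1 and 2, the volume fraction of $\{|\psi_k|\ge|\psi_k(x_k^*)|\}$ has upper limit at most this measure. Choosing $k$ large for each $N$ finishes the proof. ∎

### Proof of Theorem 4

*Step 1: the domains.* Let $\Phi$ map the unit disk $\mathbb D$ conformally onto $\Omega$, with $\Phi(1)=x_0$. By the Kellogg–Warschawski theorem [14, Chapter 3], $\Phi$ is a smooth diffeomorphism of the closures. Using the principal branch, define
$$\omega_k(z)=\big(1+e^{-k^2}-z\big)^{1/k},\qquad\Phi_k(z)=\Phi(0)+\int_0^z\Phi'\omega_k.$$
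On $\overline{\mathbb D}$ we have $|\omega_k|\le3$ and $|\arg\omega_k|<\pi/(2k)$. Moreover, $\omega_k\to1$ uniformly outside every neighborhood of $1$, while $\omega_k(1)=e^{-k}$.

The derivative of $\Phi_k\circ\Phi^{-1}$ has positive real part on the convex set $\overline\Omega$. Integration along segments shows that this map is injective (the Noshiro–Warschawski argument). So $\Omega_k=\Phi_k(\mathbb D)$ is smooth and simply connected. We have $\Phi_k\to\Phi$ uniformly, and corresponding boundary tangents differ by an angle of at most $\pi/(2k)$.

*Step 2: the eigenfunctions.* Pulled back to $\mathbb D$, the eigenvalue problem on $\Omega_k$ becomes $-\Delta u=\lambda m_ku$ with Neumann conditions, where $m_k=|\Phi_k'|^2$. The weights $m_k$ are uniformly bounded and converge in $L^2$ to $m=|\Phi'|^2$. The embedding $H^1\subset L^4$ gives
$$\Big|\int(m_k-m)u^2\Big|\le o(1)\int\big(|\nabla u|^2+mu^2\big),$$
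uniformly in $u\in H^1(\mathbb D)$. By the min-max principle, each eigenvalue converges. In particular, $\mu_2(\Omega_k)$ is simple for large $k$.

Let $u=\psi\circ\Phi$ and $u_k=\psi_k\circ\Phi_k$, normalized so that $\|u_k\|_{H^1}=\|u\|_{H^1}$. The $W^{2,4}$ estimate for the Neumann problem makes $(u_k)$ precompact in $C^1(\overline{\mathbb D})$. Since $\mu_2(\Omega)$ is simple, we may choose signs so that $u_k\to u$ in $C^1(\overline{\mathbb D})$.

*Step 3: the loss.* We have
$$P_k\circ\Phi_k=\kappa\frac{|\nabla u_k|^2}{|\Phi'\omega_k|^2}-\mu_2(\Omega_k)u_k^2.$$
This tends to infinity at $z=1$, because $\nabla u(1)\ne0$. It stays bounded outside every neighborhood of $1$. Hence its maximizers tend to $1$, which gives the first two limits. Since $u(1)\ne0$, the nodal sets of $u_k$ avoid a fixed neighborhood of $1$ for large $k$. Thus $\eta(\Omega_k)\to0$.

For the last statement, apply Proposition 2 with $N=2$, $w=1$ and $v=\sin s$ on $[-\pi/2,\pi/2]$. This gives an admissible convex domain for which $\psi(\partial\Omega)$ contains $[0,(1-\delta/2)\|\psi\|_\infty]$. By Sard's theorem, $\psi|_{\partial\Omega}$ attains a regular value greater than $(1-\delta)\|\psi\|_\infty$. Take $x_0$ to be a point where it does so. ∎
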